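# A Recurrence Theorem for Degenerate von Mises and U-Statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Summary.** Every degenerate U-statistic of order two with a square integrable kernel is recurrent: with probability 1 the unnormalized statistic returns infinitely often to each neighborhood of zero. If the diagonal of the kernel is integrable and the limit law charges both half lines, the same holds for the von Mises statistic, except for an explicit arithmetic family of rank three or four. For kernels of infinite rank we also obtain an almost sure law for the number of returns.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random elements of a standard Borel space with common law $F$. Throughout, $h$ is a symmetric kernel and $g$ is a function such that

$$\iint h^2\,dF\,dF<\infty,\qquad \int h(x,y)\,dF(y)=0\ \text{ a.e.},\qquad \int|g|\,dF<\infty. \tag{1.1}$$

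We study the unnormalized statistics

$$U_n=\sum_{i<j\le n}h(X_i,X_j),\qquad T_n=U_n+\sum_{i\le n}g(X_i). \tag{1.2}$$

For $g(x)=\frac12h(x,x)$, the von Mises statistic is $2T_n$. Let $\lambda_j$ be the nonzero eigenvalues of the integral operator with kernel $h$, and let $\phi_j$ be orthonormal eigenfunctions. Their number $r\le\infty$ is the *rank*. It is classical that $T_n/n$ converges in law to

$$W=Eg(X)+\tfrac12\sum_j\lambda_j(N_j^2-1), \tag{1.3}$$

where the $N_j$ are independent standard normal variables. If $r<\infty$, put $Y_i=(\phi_j(X_i))_{j\le r}$, $S_n=Y_1+\dots+Y_n$ and $Q(y)=\frac12\sum\lambda_jy_j^2$. Then

$$T_n=Q(S_n)-\sum_{i\le n}\bigl(Q(Y_i)-g(X_i)\bigr). \tag{1.4}$$

Dehling, Denker and Philipp [5] showed that a double integral of the Kiefer process does for these statistics what Brownian motion does for partial sums. They deduced the law of the iterated logarithm, which describes the largest values of $|T_n|$. We ask about the smallest values. Call $\{T_n\}$ *recurrent* if

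$$\liminf_{n\to\infty}|T_n|=0\quad\text{a.s.}$$

For centered partial sums this property is the theorem of Chung and Fuchs [3]. For $U_n$ it cannot be read off from an invariance principle. The steps $U_{n+1}-U_n$ have order $\sqrt n$, so a change of sign says nothing about a close return. Moreover $U_n$ is spread over a range of order $n$, which makes the problem a borderline one, as for random walk in the plane.

**Theorem 1.** *If $h$ satisfies* (1.1), *then $\{U_n\}$ is recurrent.*

No condition on the rank, on smoothness or on the arithmetic of $h$ is needed. Section 6 shows that the conclusion can fail for kernels in $L^p$ with $p<2$, and for each order greater than two.

For von Mises statistics there is one obstruction. Call $(h,g)$ *exceptional* if $3\le r<\infty$, $g(X_1)=Q(Y_1)$ a.s., the support of $Y_1$ generates a lattice $G$, and $\inf\{|Q(y)|:0\ne y\in G\}>0$. For indefinite $Q$, the theorems of Margulis [17] and Meyer [20] show that the last condition holds exactly when $r\in\{3,4\}$ and $Q$ is proportional on $G$ to an integral form without nontrivial zeros.

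**Theorem 2.** *Assume* (1.1) *and*

$$P(W<0)>0,\qquad P(W>0)>0. \tag{1.5}$$

*Then $\{T_n\}$ is recurrent if and only if $(h,g)$ is not exceptional.*

If $r=\infty$, then $W$ has a continuous density $p$, and we can count the returns.

**Theorem 3.** *Assume* (1.1) *and $r=\infty$.*

(a) *Suppose there is no $a>0$ such that both $h$ and $g$ take their values a.e. in $a\mathbb Z$. Then with probability* 1, *for every bounded interval $I$,*

$$\frac1{\log N}\operatorname{card}\{n\le N:T_n\in I\}\to p(0)\,|I|.$$

(b) *Suppose $h$ and $g$ are integer valued. Then with probability* 1, *for every $k\in\mathbb Z$,*

$$\frac1{\log N}\operatorname{card}\{n\le N:T_n=k\}\to p(0)\,\mathfrak S(k).$$

*Here $\mathfrak S(k)$ is the series* (3.8), *and $\mathfrak S(0)>0$.*

*Under* (1.5) *we have $p(0)>0$.*

We do not count the returns for finite rank. Nor do we decide recurrence when $0$ is an endpoint of the support of $W$.

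Earlier almost sure results concern the normalized statistic; see [5, 9] for the iterated logarithm and [12] for logarithmic averages. Almost sure local theorems for sums are in [2, 6]. The closest work at the unit scale is that of Bentkus and Götze [1] and of Götze and Zaitsev [11]. They bound concentration functions by $O(1/n)$, for U-statistics of rank at least nine and for quadratic forms of rank at least five respectively. These are upper bounds, and they can fail in lower rank. The Berry–Esseen bound of [15], which holds in every rank, has order $n^{-\min(r,3)/6}$ and does not see events of probability $1/n$. We know of no earlier general recurrence theorem for these statistics.

The case of finite rank is tied to the Oppenheim problem (see 6.3). Its proof relies on three theorems from homogeneous dynamics, which are stated in Sect. 2. Section 3 contains the proof of Theorem 3. The main estimate for finite rank is established in Sect. 4, and Theorems 1 and 2 follow in Sect. 5.

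## 2. Preliminaries

Let $\Pi$ be a Poisson process of rate one, independent of the $X_i$. Put $T(s)=T_{\Pi(s)}$, and let $\mathcal F_s$ be generated by the arrivals up to time $s$ and their marks $X_i$. Constants $c,C$ and those implied by $\ll$ may depend on $F,h,g$ and on other fixed data.

**Lemma 2.1.** *Let $\{\Phi_s,s\ge1\}$ be a bounded nonnegative measurable process, adapted to a filtration $\{\mathcal G_s\}$, with $\Phi_s=0$ unless $|T(s)|<\varepsilon$. Suppose that*

$$E(\Phi_{s+u}\mid\mathcal G_s)\ll u^{-1}\quad(u\ge1),\qquad \int_1^SE\Phi_s\,ds\gg\log S\quad(S\to\infty).$$

*Then with probability* 1, *$|T_n|<\varepsilon$ infinitely often.*

*Proof.* Put $I_S=\int_1^S\Phi_s\,ds$. Then $EI_S^2\ll\log S\cdot EI_S\ll(EI_S)^2$. The Paley–Zygmund inequality gives $P(I_\infty=\infty)>0$. Since $T_n$ is symmetric in $X_1,\dots,X_n$, the Hewitt–Savage law applies. □

For a discrete subgroup $\Delta$ of a Euclidean space, let $\|\Delta\|$ be the norm of the exterior product of a basis, with $\|\{0\}\|=1$. A lattice has only finitely many subgroups of bounded norm. On a ball $\Theta\subset\mathbb R^m$ we denote normalized Lebesgue measure by $|\cdot|$.

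**Theorem A** (Kleinbock and Margulis [14], in the form of [13, Theorem 2.2]). *Let $A_\theta$ be a $k\times k$ matrix whose entries are polynomials in $\theta$ of degree at most three, and which is invertible on the concentric ball $3^k\Theta$. Let $\mathcal L\subset\mathbb R^k$ be a lattice and $\rho>0$. Suppose that $\sup_\Theta\|A_\theta\Delta\|\ge\rho^{\operatorname{rk}\Delta}$ for all subgroups $\Delta\subset\mathcal L$. Then for $a>0$*

$$|\{\theta\in\Theta:A_\theta\mathcal L\text{ has a nonzero vector of length}\le a\}|\le C(a/\rho)^\alpha,$$

*where $C,\alpha>0$ depend only on $k$ and $m$.*

The usual restriction $\rho\le1$ is removed by scaling. Dividing $A_\theta$ by a scalar function with values in $[\frac12,2]$ changes only $C$.

Now fix a lattice in $\mathbb R^d$. Its images under the affine maps of determinant one are called *grids*. They form a homogeneous space of finite volume. Let $L$ be a grid, and let $H$ be a connected group of such maps, generated by unipotent one-parameter subgroups.

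**Theorem B** (Ratner [19]). *The closure of $HL$ is an orbit $H'L$ of a closed connected group $H'\supset H$. It carries an $H'$-invariant probability measure $m_L$.*

**Theorem C** (Shah [21, Theorem 1.4], applied to $H'L$). *Suppose that $H$ is semisimple and $a\in H$ is diagonalizable. Suppose that $H^+=\{n\in H:a^{-k}na^k\to1\text{ as }k\to\infty\}$ lies in no proper closed normal subgroup of $H$. If $n$ is a random element of $H^+$ with absolutely continuous law, then the law of $a^knL$ converges weakly to $m_L$.*

## 3. Proof of Theorem 3

In this section $r=\infty$. We extend $h$ bilinearly to signed point measures. Let $\xi_s$ be the difference of two independent Poisson point processes of intensity $sF$, and let $\xi'_u$ be an independent copy with parameter $u$. Put

$$D_t(\xi)=\int\bigl(1-\cos th(\xi,y)\bigr)dF(y),\qquad \Psi_{s,u}(t)=Ee^{ith(\xi_s,\xi'_u)}=Ee^{-2uD_t(\xi_s)}.$$

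This function is positive and continuous in $t$. It is symmetric in $s$ and $u$, and nonincreasing in each of them. Let $\Psi(t)=\lim_{s\to\infty}\Psi_{s,s}(t)$.

The first lemma is a form of the symmetrization inequality of Weyl and Götze [10].

**Lemma 3.1.** *We have*

$$|E(e^{itT(s)}\mid\mathcal F_{s/2})|\le\Psi_{s/4,s/4}(t)^{1/4}, \tag{3.1}$$

$$|Ee^{itT(s)+it'T(s+u)}|\le\Psi_{s/2,s/2}(t+t')^{1/8}\,\Psi_{s,u}(t')^{1/8}. \tag{3.2}$$

*Proof.* Let $\eta,\eta'$ be the point processes of the marks arriving in disjoint time intervals of lengths $s$ and $u$. For functions $b,b'$ of modulus one, two applications of Cauchy's inequality give

$$|E\,b(\eta)b'(\eta')e^{ith(\eta,\eta')}|^4\le\Psi_{s,u}(t).$$

For (3.1), use the two halves of $(s/2,s]$. For (3.2), use first the two halves of $(0,s]$ and then the pair $(0,s]$, $(s,s+u]$, and take the geometric mean. □

The use of an inequality like (3.3) below to separate the large values of a characteristic function is due to Bentkus and Götze [1]. Our derivation follows an argument of Lovett [16] for finite fields.

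**Lemma 3.2.** *For $0<u\le s$ and every fixed integer $m\ge1$,*

$$\Psi_{s,u}(t)\Psi_{s,u}(t')\le\Psi_{s,u/2}(t-t'), \tag{3.3}$$

$$\Psi_{s,u}(t)\ll(\sqrt{su}\,|t|)^{-m}+u^{-m}+|t|^m. \tag{3.4}$$

*Proof.* We have $E\cos\xi_s(f)=\exp(-2s\int(1-\cos f)dF)$. The addition formula and the inequality between the arithmetic and geometric means give

$$E\cos\xi_s(f)\cos\xi_s(f')\ge\exp\Bigl(-2s\int(1-\cos f\cos f')dF\Bigr)\ge E\cos\xi_s(f)\,E\cos\xi_s(f').$$

Now $e^{-2uD_t(\xi)}=E\cos th(\xi,\xi'_u)$ is a mixture of such cosines. Hence the left side of (3.3) is at most $E\exp(-2u(D_t+D_{t'})(\xi_s))$. Since $D_{t-t'}\le2(D_t+D_{t'})$, (3.3) follows.

For (3.4) we may assume $u\ge1$, $|t|\le1$ and $\sqrt{su}\,|t|\ge1$. The functions $h(\cdot,y_1),\dots,h(\cdot,y_m)$ are linearly independent with positive $F^m$-probability. So for some $c>0$ there is a set of $y=(y_1,\dots,y_m)$ of positive measure on which

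$$\psi_y(v):=\int\Bigl(1-\cos\sum_jv_jh(x,y_j)\Bigr)dF(x)\ge c|v|^2\qquad(|v|\le c).$$

Let $E_y$ denote the average over this set. Then $2D_t(\xi)\ge c'E_y\sum_j(1-\cos th(\xi,y_j))$. Let $\mathbf k\in\mathbb Z^m$ have independent coordinates with characteristic function $\exp(-c'u(1-\cos v))$. By Jensen's inequality,

$$\Psi_{s,u}(t)\le E_yE\exp\Bigl(it\sum_jk_jh(\xi_s,y_j)\Bigr)=E_yEe^{-2s\psi_y(t\mathbf k)}.$$

The point probabilities of $\mathbf k$ are $\ll u^{-m/2}$. So the right side is

$$\ll u^{-m/2}\bigl(1+(\sqrt s\,|t|)^{-1}\bigr)^m+P(|t\mathbf k|>c).$$

If $|t|\le u^{-2/3}$, the last term is $\ll u^{-m}$. Otherwise we lower both $s$ and $u$ to $|t|^{-3/2}$ and obtain the bound $|t|^{m/2}$. Replacing $m$ by $2m$ gives (3.4). □

**Lemma 3.3.** *Fix $L>0$. For $1\le u\le s$ and $0<\lambda\le2$,*

$$\int_{|t|\le L,\ \Psi_{s,u}(t)<\lambda}\Psi_{s,u}(t)^{1/8}dt\ll\lambda^{1/16}(su)^{-1/2}+u^{-4}. \tag{3.5}$$

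*The set $\mathcal R_\lambda=\{|t|\le L:\Psi(t)\ge\lambda\}$ has $\ll\lambda^{-1/32}$ elements. For large $s$, every $|t|\le L$ with $\Psi_{s,s}(t)\ge\lambda$ lies within $C_\lambda/s$ of $\mathcal R_\lambda$.*

*Proof.* Take $m=64$ and suppose that $\lambda\ge Cu^{-32}$. By Lemma 3.2, any two points of $\{\Psi_{s,u}\ge\lambda\}$ satisfy

$$|t-t'|\le C\lambda^{-1/32}(su)^{-1/2}\quad\text{or}\quad|t-t'|\ge c\lambda^{1/32}. \tag{3.6}$$

So this set has measure $\ll\lambda^{-1/16}(su)^{-1/2}$ in $[-L,L]$. Summing over dyadic levels gives (3.5). The levels below $Cu^{-32}$ contribute $\ll u^{-4}$.

Letting $u=s\to\infty$ in (3.6) shows that the points of $\mathcal R_\lambda$ are $c\lambda^{1/32}$ apart. The compact sets $\{|t|\le L:\Psi_{s,s}(t)\ge\lambda\}$ decrease to $\mathcal R_\lambda$. Hence (3.6) also gives the last assertion. □

By a *step function* we mean a function which is a.e. constant on the classes, or on the products of classes, of a finite partition.

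**Lemma 3.4.** *The limit $c(t)=\lim_{s\to\infty}Ee^{itT(s)}$ exists, and $\sum_{|t|\le L}|c(t)|<\infty$. If $\Psi(t)>0$, then $e^{itT(s)}-c(t)$ is a fixed finite linear combination of products $\prod_{j\le\Pi(s)}\chi(X_j)$, where $|\chi|=1$ and $F(\chi\neq1)>0$. If $c(t)\ne0$, then $e^{ith}$ and $e^{itg}$ are step functions whose values are roots of unity.*

*Proof.* If $\Psi(t)=0$, then $c(t)=0$ by (3.1). Let $\Psi(t)>0$. The process $e^{ith(\xi_s,\cdot)}$ is a continuous time random walk in the group of measurable functions of modulus one, modulo null sets. It is at the identity with probability $\lim_{u\to\infty}\Psi_{s,u}(t)\ge\Psi(t)$.

Its jump law is therefore purely atomic, since after a jump from a diffuse part every point has probability zero. Poisson laws with large mean are almost shift invariant in total variation. So each element of the group generated by the atoms has asymptotically the same probability as the identity, and this group has finite order $q$. By symmetry, $e^{ith}$ is a step function with values in the $q$-th roots of unity.

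Thus $e^{itU_n}$ is a function of the class counts modulo $2q$. Expanding it in characters writes $e^{itT(s)}$ as a combination of products $\prod\chi(X_j)$. Each $\chi e^{-itg}$ is a step function with values in the $2q$-th roots of unity. Such a product has expectation $\exp(-s\int(1-\chi)dF)$, so $c(t)$ is the coefficient of $\chi=1$. Finally $|c(t)|\le\Psi(t)^{1/4}$, which is summable by Lemma 3.3. □

**Lemma 3.5.** *Let $f(x)=\int\hat f(t)e^{itx}dt$ be real, with $\hat f$ continuous and supported in $[-L,L]$. Then with probability* 1

$$\frac1{\log S}\int_1^Sf(T(s))\,ds\to2\pi p(0)\sum_tc(t)\hat f(t). \tag{3.7}$$

*Proof.* Write $E_s=E(\cdot\mid\mathcal F_{s/2})$. By Lemma 3.1 and (3.5) we have $|E_sf(T(s))|\ll1/s$ and

$$|Ef(T(s))f(T(s+u))|\ll s^{-1}\bigl((su)^{-1/2}+\min(1,u^{-4})\bigr),\qquad u\le s.$$

Hence the integrals of $f(T(s))-E_sf(T(s))$ over $[2^j,2^{j+1}]$ are bounded in $L^2$. Those with even $j$ are martingale differences, and so are those with odd $j$. By the strong law for martingales we may replace $f(T(s))$ by $E_sf(T(s))$ in (3.7).

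Fix $\lambda$ and then a large $M$, and put $k(x)=\int_{-M}^Me^{ivx}dv$. By (3.1) and Lemma 3.3,

$$sE_sf(T(s))=\sum_{t\in\mathcal R_\lambda}\hat f(t)\,E_s\bigl[e^{itT(s)}k(T(s)/s)\bigr]+O(\lambda^{1/16})+o(1),$$

with nonrandom error bounds.

Consider one of the products in Lemma 3.4. Replacing $k(T(s)/s)$ by $k(T(s-\sqrt s)/s)$ costs $\ll s^{-1/4}$ in $L^1$. After this replacement, the arrivals in $(s-\sqrt s,s]$ contribute a factor of modulus at most $e^{-c\sqrt s}$. Both bounds are integrable against $ds/s$. So we may replace $e^{itT(s)}$ by $c(t)$.

It remains to average $E_sk(T(s)/s)$. For $s'<s$, deleting the arrivals before $s'$ changes $T(s)/s$ by $\ll\sqrt{s'/s}$ in $L^1$. Hence the covariance of the terms at $s'$ and $s$ is $\ll\sqrt{s'/s}$, and the logarithmic average up to $S$ has variance $\ll1/\log S$. It converges a.s. to $Ek(W)$ along $S=\exp(j^2)$, and then for all $S$ by boundedness. Finally let $M\to\infty$, so that $Ek(W)\to2\pi p(0)$, and let $\lambda\to0$. □

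In case (a), Lemma 3.4 gives $c(t)=0$ for $t\neq0$, so the limit in (3.7) is $p(0)\int f$. The indicator of an interval lies between two such functions whose integrals are arbitrarily close. Hence the occupation time of $I$, divided by $\log S$, tends to $p(0)|I|$. It is enough to consider rational endpoints.

In case (b), $c$ has period $2\pi$. With $f(x)=\bigl(\sin\pi(x-k)/\pi(x-k)\bigr)^2$, the limit in (3.7) is $p(0)\mathfrak S(k)$, where

$$\mathfrak S(k)=\sum_{0\le t<2\pi}c(t)e^{-itk}. \tag{3.8}$$

The holding times of $\Pi$ have mean one and are independent of $\{T_n\}$. So the strong law turns these statements on occupation times into (a) and (b).

Now assume (1.5) and, say, $\lambda_1>0$. Write $W=\frac12\lambda_1N_1^2+W'$. Then $P(W'<0)>0$, and the first summand has a positive continuous density on $(0,\infty)$. Hence $p(0)>0$. The next lemma completes the proof of Theorem 3.

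**Lemma 3.6.** *In case* (b), $\mathfrak S(0)>0$.

*Proof.* Call $q$ admissible if $h$ and $g$ are step functions modulo $q$. By Lemma 3.4, only points $t=2\pi a/q$ with admissible $q$ contribute to (3.8). For such $q$, with class counts $n_a$,

$$T\equiv\sum_{a<b}h_{ab}n_an_b+\sum_ah_{aa}\binom{n_a}2+\sum_ag_an_a\pmod q. \tag{3.9}$$

As $s\to\infty$, the counts become independent and uniform modulo every integer. In this proof $P$ refers to that limit law. The Chinese remainder theorem gives an absolutely convergent product $\mathfrak S(0)=\prod_\ell\sigma_\ell$ over the primes. Here $\sigma_\ell$ is the last value, or the limit, of $\ell^mP(T\equiv0\bmod\ell^m)$ along the admissible powers $\ell^m$. A last value is positive, since (3.9) vanishes at the origin.

Suppose that all powers of $\ell$ are admissible, and take refining partitions. Choose $x_1,\dots,x_{10}$, avoiding the countably many null sets involved, with $\det(h(x_i,x_{5+j}))_{i,j\le5}\ne0$. The step values on the classes of these points converge $\ell$-adically. Thus (3.9) defines a quadratic polynomial $T^*$ on $\mathbb Z_\ell^{10}$ without constant term, whose quadratic part has rank at least five.

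This polynomial has a nonsingular zero $k$. If its linear part is nonzero, take the origin. Otherwise use the fact that every form of rank five over $\mathbb Q_\ell$ is isotropic [20, Ch. IV]. Say that $2\partial_1T^*(k)$ has valuation $e<\infty$.

Let $\mathcal E$ be the event that the counts of the partition for $\ell^{2e+1}$ agree modulo $\ell^{2e+2}$ with those prescribed by $k$. Then $P(\mathcal E)>0$. Let $m>2e+1$. Adding $2j$ to the count of the class of $x_1$ changes (3.9) modulo $\ell^m$ into $T+bj+b'j^2$, with integers $b,b'$. On $\mathcal E$ we have $\ell^{2e+1}\mid T$, and $b$ has valuation $e$. By Hensel's lemma, one of the $\ell^m$ residues $j$ is a root. Translation invariance now gives $\ell^mP(T\equiv0\bmod\ell^m)\ge P(\mathcal E)$. □

## 4. Kernels of Finite Rank

In this section $1\le r<\infty$, (1.5) holds, and $(h,g)$ is not exceptional. Fix $\varepsilon\in(0,1)$.

We first describe the plan. By (1.4), a random walk has to hit a very thin neighborhood of a quadric. We select cells in this neighborhood, which are images of one bounded set under affine symmetries of the quadric. We then show that a positive proportion of the cells receive their fair share of probability.

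For walks on a lattice this is a counting problem. There we use the method of [4, 8, 18]; the symmetries of a parabola were exploited in [7]. For all other walks we compare the characteristic function with those of random lattices and use Theorem A.

### 4.1. The Cells

Let $B$ be the bilinear form with $B(y,y)=Q(y)$. Put $Y=Y_1$, $D=Q(Y)-g(X_1)$ and $\tau=ED$. Then $W$ has the law of $Q(N_1,\dots,N_r)-\tau$. After a change of sign we may assume $\tau\ge0$. There are three cases.

I. $\tau>0$.

II. $\tau=0$, and $D$ is not a.s. a linear function of $Y$.

III. $D=2B(x_*,Y)$ a.s. for some $x_*\in\mathbb R^r$.

In Cases I and II put $d=r+1$, $\zeta=(Y,D)$ and $\mathcal P(y,z)=Q(y)-z$. In Case III put $d=r$, $\zeta=Y$ and $\mathcal P(x)=Q(x-x_*)-Q(x_*)$. In all cases $T_n$ is the value of $\mathcal P$ at the random walk with step $\zeta$, and the support of $\zeta$ spans $\mathbb R^d$.

In Cases II and III, (1.5) makes $Q$ indefinite. We then choose coordinates with $Q(y)=y_1y_2+Q'(y')$, where $y'=(y_3,\dots,y_r)$. In Case III with $d=2$, the walk itself is recurrent [3], and $\mathcal P(0)=0$. So in Case III we assume $d\ge3$.

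Let $G$ be the closed group generated by the support of $\zeta$, and let $Z(s)$ be the walk in Poisson time. By thinning, $Z=Z_1+Z_2$ with independent compound Poisson processes, where $Z_1$ has jump measure $\mu(dx)=\frac12e^{-|x|}P(\zeta\in dx)$. Thus $Z_1$ has all moments and a nonsingular covariance matrix, and its jumps generate $G$. Put

$$\psi(\xi)=\int(1-\cos\langle\xi,x\rangle)\,d\mu(x).$$

The zero set $G^*$ of $\psi$ is a discrete group of periods, and $\psi(\xi)\asymp|\xi|^2$ near $0$.

For $R=2^k$ we define a *family* $\{\gamma_\theta,\theta\in\Theta\}$ of affine maps of determinant one which preserve $\mathcal P$. Here $\Theta$ is the ball of radius $3^{-d-2}$ about $0$, in $\mathbb R^r$ for Cases I and II and in $\mathbb R^{d-2}$ for Case III. In Cases I and II we take $\gamma_\theta=\gamma^{v(\theta)}$, where

$$\gamma^v(y,z)=\bigl(y+v,\ z+2B(v,y)+Q(v)\bigr).$$

*Case I.* Put $R'=R$ and $v(\theta)=R(v_0+\delta_0\theta)$. By (1.5) we can fix $v_0$ and $\delta_0>0$ so that $2\tau<Q<3\tau$ on $v_0+\delta_0\Theta$, and so that one partial derivative of $Q$ is bounded away from zero there.

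*Case II.* There is one family for each integer $b$ with $|b|\le R^2$. Put $R'=R$ if $r\ge3$, and $R'=(|b|+R)^{1/2}$ if $r=2$. Define $v=v(\theta)$ by

$$v_1=R'(1+\theta_1),\qquad v'=R'\theta',\qquad Q(v)=b+R\theta_2.$$

*Case III.* Put $R'=R$ and $\gamma_\theta x=x_*+n_\theta a_R(x-x_*)$, where

$$a_Rx=(Rx_1,\ x_2/R,\ x'),\qquad n_\theta x=\bigl(x_1,\ x_2-2B(\theta,x')-Q'(\theta)x_1,\ x'+x_1\theta\bigr).$$

Let $A_\theta$ be the linear part of $\gamma_\theta$. Its norm is $\ll R$. Its entries become polynomials of degree at most three after multiplication by $1+\theta_1$, so Theorem A is available. Let

$$O_M=\{x:|x|<M,\ |\mathcal P(x)|<\varepsilon\},$$

with the additional condition $|(x-x_*)_1|>1/M$ in Case III. The sets $\gamma_\theta O_M$ are the *cells*.

Put $w_R=R^{d-1}$ in Case I and $w_R=R^{d-2}$ otherwise. Let $V=\mathbb R^r\times\{0\}$ in Cases I and II, and $V=\{0\}$ in Case III. The transposes $A_\theta^T$ fix $V$ pointwise. All implied constants below are independent of $R$ and $b$.

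**Lemma 4.1.** (a) *For a cube $\mathcal C$ of side $\varrho$, where $1\le\varrho\le2R$,*

$$w_R\,|\{\theta:\gamma_\theta O_M\cap\mathcal C\ne\emptyset\}|\ll_M\varrho^{d-2}.$$

(b) *For $0<j<d$ and decomposable $\sigma\in\bigwedge^j\mathbb R^d$,*

$$\sup_\Theta\|A_\theta^T\sigma\|\gg\|\sigma\|+R'\operatorname{dist}\bigl(\sigma,\textstyle\bigwedge^jV\bigr).$$

*Proof.* (a) In Cases I and II, a cell which meets $\mathcal C$ has $v$ in a given cube of side $\ll\varrho$, and $Q(v)$ in a given interval of length $\ll\varrho+R'$. In Case I these $v$ have volume $\ll\varrho^{r-1}$.

In Case II with $r\ge3$, each of $\theta_1,\theta_3,\dots,\theta_r$ is confined to an interval of length $\ll\varrho/R$. For $r=2$ the measure is $\ll\min(1,\varrho/R')(\varrho+R')/R\ll\varrho/R$.

In Case III, a point $x_*+x$ of the cell satisfies $|x|\ll R$, $|x_1|>R/M$ and $\theta=x'/x_1+O(1/R)$. So $\theta$ is confined to a ball of radius $\ll\varrho/R$.

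(b) In Cases I and II, every affine map $v\mapsto\beta_0+\beta v$ satisfies

$$\sup_\Theta\|\beta_0+\beta v(\theta)\|\gg\|\beta_0\|+R'\|\beta\|. \tag{4.1}$$

In Case I this is clear. In Case II fix $\theta_2$. The coordinates of $v/R'$ are then $1+\theta_1$, $(\kappa-Q'(\theta'))/(1+\theta_1)$ and $\theta'$, with $\kappa$ bounded. Together with the constant $1$ they are linearly independent, provided $r\ge3$ or $\kappa\neq0$. For $r=2$ we can choose $\theta_2$ so that $|\kappa|\gg1$. Compactness in $\kappa$ gives (4.1).

Now view $\sigma$ as a $j$-form $\sigma_0+\sigma_1\wedge dz$. Then $A_\theta^T\sigma=\sigma+2\sigma_1\wedge B(v,\cdot)$. Since $\sigma_1$ has degree less than $r$, the part linear in $v$ has norm $\gg\|\sigma_1\|$. So (4.1) gives (b).

In Case III let $\|\sigma\|=1$, and let $E$ be the kernel of the form $\sigma$. Choose $\theta$ so that $n_\theta e_1=(1,-Q'(\theta),\theta)$ lies neither in $E$ nor in its $B$-orthogonal complement. The vectors $n_\theta e_i$, $i\ne2$, span the hyperplane orthogonal to $n_\theta e_1$. So they span $\mathbb R^d/E$, and $n_\theta e_1$ is nonzero there. Hence

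$$\sigma(n_\theta e_1,n_\theta e_{i_2},\dots,n_\theta e_{i_j})\ne0$$

for some $i_2,\dots,i_j\ge3$. This number, multiplied by $R$, is a coordinate of $A_\theta^T\sigma$. Compactness in $\sigma$ completes the proof. □

### 4.2. The Probability of a Cell

Fix $d$ linearly independent points in the support of $\mu$. Draw $\zeta_1,\dots,\zeta_d$ independently from $\mu$, conditioned on small neighborhoods of these points. They generate a random lattice $\Lambda$, which stays in a compact set of lattices. Let $\Lambda^*=\{m:\langle m,\Lambda\rangle\subset2\pi\mathbb Z\}$. Then

$$E\operatorname{dist}(\xi,\Lambda^*)^2\ll\psi(\xi). \tag{4.2}$$

Define

$$\mathcal N_\theta=\exp\Bigl(E\log\sum_{m\in\Lambda^*}e^{-|A_\theta^Tm|^2}\Bigr)\ge1.$$

**Lemma 4.2.** *We have $\int_\Theta\log\mathcal N_\theta\,d\theta\ll1$. For all $u>0$ and $\xi_0,x\in\mathbb R^d$,*

$$\int e^{-|A_\theta^T\xi-\xi_0|^2}e^{-u\psi(\xi)}d\xi\ll\mathcal N_\theta u^{-d/2}, \tag{4.3}$$

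$$P(x+Z_1(u)\in\gamma_\theta O_M)\ll_M\mathcal N_\theta u^{-d/2}. \tag{4.4}$$

*Proof.* By Lemma 4.1(b), Theorem A applies to $A_\theta^T\Lambda^*$ with $\rho\gg1$, uniformly in $\Lambda$. If the shortest vector has length $a$, the sum defining $\mathcal N_\theta$ is $\ll(1+1/a)^d$. This proves the first assertion.

By (4.2) and Hölder's inequality, the logarithm of the left side of (4.3) is at most

$$E\log\int e^{-|A_\theta^T\xi-\xi_0|^2}e^{-cu\operatorname{dist}(\xi,\Lambda^*)^2}d\xi\le E\log\int e^{-cu|\eta|^2}\sum_{m\in\Lambda^*}e^{-|A_\theta^T(m+\eta)-\xi_0|^2}d\eta.$$

By Poisson summation, a Gaussian sum over a translate of a lattice is largest when the translation is zero. This gives (4.3). For (4.4), majorize the indicator of $O_M$ by a Gaussian and use Fourier inversion. □

The following lower bound is the main step.

**Proposition 4.3.** *For every $K$ there is an $M$ with the following property. Each family with $R\ge M$ has a Borel set $\Theta'\subset\Theta$ with $|\Theta'|\ge1/M$, on which $\mathcal N_\theta\le M$ and*

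$$P(x+Z_1(s)\in\gamma_\theta O_M)\ge R^{-d}/M \tag{4.5}$$

*whenever $R^2\le s\le4R^2$, $x\in G$ and $|x+EZ_1(s)-\gamma_\theta0|\le KR$.*

These requirements become weaker as $M$ grows. It therefore suffices to take any sequence of families with $R\to\infty$, and to find one $M$ which works along a subsequence. Limits in 4.3 and 4.4 refer to such a sequence.

### 4.3. Proof of Proposition 4.3 When $G$ Is Not Discrete

Put $G_0^*=G^*\cap V$.

**Lemma 4.4.** *Fix $J,L\ge1$. For large $R$ there is a set of $\theta$ of measure at least $3/4$ on which*

$$|A_\theta^T\xi|\le L,\quad R^2\psi(\xi)\le J\quad\Longrightarrow\quad\operatorname{dist}(\xi,G_0^*)\ll\sqrt J/R.$$

*Proof.* Let $\rho$ be large, and then let $\eta>0$ be small in terms of $\rho$. The symmetrization of $Z_1(1)$ has support $G$, so it charges $\{0<|x|<\eta\}$. Draw $\zeta_0$ from its conditional law on this set. Then

$$E\operatorname{dist}(\langle\xi,\zeta_0\rangle,2\pi\mathbb Z)^2\ll_\eta\psi(\xi). \tag{4.6}$$

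For fixed $\Lambda$ and $\zeta_0$, consider the lattice and the matrices

$$\mathcal L=\{(m,\langle m,\zeta_0\rangle-2\pi k):m\in\Lambda^*,\ k\in\mathbb Z\}\subset\mathbb R^{d+1},\qquad \mathbf A_\theta=A_\theta^T\oplus\sqrt R.$$

Let $\Delta_0$ minimize $\rho^{-\operatorname{rk}\Delta}\sup_\Theta\|\mathbf A_\theta\Delta\|$ over all subgroups $\Delta\subset\mathcal L$. The minimum is at most $1$, the value at $\Delta=\{0\}$. We claim that $\Delta_0\subset V\times\{0\}$ for large $R$.

Write the exterior product of a basis of $\Delta_0$ as $\sigma'+\sigma''\wedge e_{d+1}$. Both $\sigma'$ and $\sigma''$ are decomposable. By Lemma 4.1(b), $\|\sigma'\|+\sqrt R\,\|\sigma''\|\ll\rho^{d+1}$. So $\Delta_0$ belongs to a finite list which does not depend on $R$. For large $R$ it follows that $\sigma''=0$ and, by Lemma 4.1(b) again, that either $\Delta_0\subset V\times\{0\}$ or $\Delta_0$ has rank $d$.

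In the latter case $\Delta_0$ is contained in $\{m\in\Lambda^*:\langle m,\zeta_0\rangle\in2\pi\mathbb Z\}\times\{0\}$. The index of this group in $\Lambda^*\times\{0\}$ is the order of $\zeta_0$ modulo $\Lambda$, which is $\gg1/\eta$. For small $\eta$ this contradicts $\|\Delta_0\|\le\rho^d$. The claim follows.

Thus $\mathbf A_\theta$ fixes $\Delta_0$ pointwise and acts on the quotient by its span. By minimality, $\Delta_0$ is primitive, and $\mathcal L/\Delta_0$ satisfies the hypothesis of Theorem A with the given $\rho$. Put $L'=L+C_1\sqrt J+1$, where $C_1$ is a large constant independent of $\rho$ and $\eta$. Call $\theta$ *bad* for $(\Lambda,\zeta_0)$ if some $x\in\mathcal L$ outside $V\times\{0\}$ has $|\mathbf A_\theta x|\le L'$. For large $R$, the bad $\theta$ have measure at most $C(L'/\rho)^\alpha$.

Choose $\rho$ so that this is less than $1/8$. By Fatou's lemma and Markov's inequality, for large $R$ there is a set of $\theta$ of measure at least $3/4$, each of which is bad with probability less than $1/2$.

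Take such a $\theta$, and let $\xi$ satisfy the two hypotheses. By (4.2) and (4.6), with probability at least $3/4$ there is an $m\in\Lambda^*$ with

$$|m-\xi|\ll\sqrt J/R,\qquad \operatorname{dist}(\langle m,\zeta_0\rangle,2\pi\mathbb Z)\ll_\eta\sqrt J/R.$$

Since $\|A_\theta\|\ll R$, the corresponding $x\in\mathcal L$ has $|\mathbf A_\theta x|\le L'$ for large $R$. Pick an outcome in this event for which $\theta$ is not bad. Then $m\in V$, and $|m|=|A_\theta^Tm|\le L'$.

So $\xi$ is within $o(1)$ of a fixed compact subset of $V$, and $\psi(\xi)=o(1)$. By compactness $\xi$ is within $o(1)$ of $G_0^*$. The behavior of $\psi$ near its zeros gives the stated bound. □

Let $G'=\{x:\langle G_0^*,x\rangle\subset2\pi\mathbb Z\}\supset G$. In Case III this is $\mathbb R^d$. In Cases I and II it is $G''\times\mathbb R$, where $G''$ is cocompact in $\mathbb R^r$. Let $m'$ be Haar measure on $G'$. There are $M_0$ and a smooth $f$ with $0\le f\le1_{O_{M_0}}$ such that $\int f\circ\gamma_\theta^{-1}dm'\gg1$ for all $\theta$. In Cases I and II, take the product of a narrow bump function of $\mathcal P$ and a wide bump function of $y$.

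Let $\nu$ be the law of $Z_1(s)$, and let $\mathfrak n$ be the normal density with the same mean and covariance. Put $\nu'=\mathfrak n\,m'$. For $x$ and $s$ as in (4.5), the set $\gamma_\theta O_{M_0}-x$ lies within $\ll R$ of the mean. Since $x\in G'$, it follows that

$$\int f(\gamma_\theta^{-1}(x+y))\,d\nu'(y)\ge c_0R^{-d}. \tag{4.7}$$

With the proper normalization of $m'$, Poisson summation gives $\hat\nu'(\xi)=\sum_{\lambda\in G_0^*}\hat{\mathfrak n}(\xi-\lambda)$. Since $\psi(\xi)\ll\operatorname{dist}(\xi,G_0^*)^2$, we have

$$\delta(\xi):=|\hat\nu(\xi)-\hat\nu'(\xi)|\ll e^{-2cR^2\psi(\xi)}.$$

Now use Fourier inversion, the rapid decay of $\hat f$, and (4.3). Replacing $\nu'$ by $\nu$ changes the left side of (4.7) by

$$\ll\int|\hat f(A_\theta^T\xi)|\,\delta(\xi)\,d\xi\ll R^{-d}\mathcal N_\theta\Bigl(L^{-1}+\sup_{|A_\theta^T\xi|\le L}\delta(\xi)^{1/2}\Bigr). \tag{4.8}$$

Where $R^2\psi(\xi)>J$, we have $\delta(\xi)\ll e^{-2cJ}$. At the other points, for $\theta$ as in Lemma 4.4, periodicity and the central limit theorem give $\delta(\xi)\to0$ uniformly.

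Choose $M_1$ so that $\mathcal N_\theta\le M_1$ on a set of measure $3/4$, and then choose $L$ and $J$ large. For large $R$, the error (4.8) is less than $\frac12c_0R^{-d}$ on a set of measure at least $1/2$. This proves the proposition in the present case. □

### 4.4. Proof of Proposition 4.3 When $G$ Is a Lattice

By the local limit theorem for $Z_1$, each point of $G$ within $\ll R$ of $EZ_1(s)$ has probability $\gg R^{-d}$. In view of Lemma 4.2, it suffices to find $M_0$ such that, along a subsequence,

$$\liminf|\{\theta:\gamma_\theta^{-1}G\cap O_{M_0}\ne\emptyset\}|>0. \tag{4.9}$$

Note that the grids meeting $O_{M_0}$ form an open set.

*Case III.* Let $H$ be the identity component of the orthogonal group of $Q$, acting about the center $x_*$. Since $Q$ is indefinite and $d\ge3$, this group is semisimple, irreducible and generated by unipotent subgroups. For $a=a_2^{-1}$ we have $H^+=\{n_\theta:\theta\in\mathbb R^{d-2}\}$. It lies in no proper closed normal subgroup: the Lie algebra is simple except in signature $(2,2)$, and there $H^+$ projects nontrivially to both factors.

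By Theorem C, the law of $\gamma_\theta^{-1}G=a^kn_{-\theta}G$ converges to $m_G$, whose support contains $HG$. There is an $x_0\in G$ with $x_0\ne x_*$ and $|\mathcal P(x_0)|<\varepsilon$. Indeed, if $x_*\neq0$ we take $x_0=0$. If $x_*=0$, this is the assumption that $(h,g)$ is not exceptional. By irreducibility, some element of $H$ maps $x_0$ into some $O_{M_0}$. This proves (4.9).

*Cases I and II.* Call a vector $(0,z)$ with $z\ne0$ *vertical*. Suppose first that $G$ contains a vertical vector $(0,z_0)$. Then its projection to $\mathbb R^r$ is a lattice. On this lattice, $\mathcal P$ modulo $z_0$ is a quadratic polynomial without constant term. Such a polynomial is periodic or, by Weyl's theorem, equidistributed over all large cubes. Hence every ball of a certain fixed radius contains the projection $y$ of a point $x\in G$ with $|\mathcal P(x)|<\varepsilon$. Since

$$(\gamma^v)^{-1}x=\bigl(y-v,\ Q(y-v)-\mathcal P(x)\bigr),$$

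every cell meets $G$ once $M_0$ is large.

For the other lattices we need the following lemma.

**Lemma 4.5.** *If $L$ is a grid and the lattice $L-L$ has no vertical vector, then $\inf_L|\mathcal P|=0$.*

*Proof.* Apply Theorem B to $H=\{\gamma^v:v\in\mathbb R^r\}$. The $H$-orbits in $\mathbb R^d$ are the level sets of $\mathcal P$. Since $H'$ is connected, each $H'$-orbit is either open or a single level set.

If all the orbits are open, then $H'$ is transitive. Some grid in $H'L$ then contains $0$. It is a limit of grids $\gamma^vL$, and the lemma follows.

Otherwise some level set $\{\mathcal P=c\}$ is invariant. For $\gamma\in H'$ we then have $\mathcal P\circ\gamma-c=\lambda(\mathcal P-c)$ with $\lambda>0$. The linear part of $\gamma$ multiplies $Q$ by $\lambda$, and it multiplies the vertical vector $e=(0,1)$ by $\lambda$. Its determinant is $\lambda^{1+r/2}$, so $\lambda=1$.

Let $E$ be the space of vectors fixed by the linear parts of the stabilizer of $L$ in $H'$. It contains $e$. It is spanned by vectors of $L-L$, because these linear parts preserve that lattice. For $x\in E$, send $\gamma L$ to the image of $x$ under the linear part of $\gamma$. This map is well defined on $H'L$. It carries $m_L$ to a probability measure which has $x$ in its support and is invariant under all shears $(y,z)\mapsto(y,z+2B(v,y))$. Such a measure is concentrated on $\{y=0\}$. Hence $E=\mathbb Re$, and $L-L$ has a vertical vector, which is a contradiction. □

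Now suppose that $G$ has no vertical vector. For $0<\delta\le1$ put $I_\delta(y,z)=(y/\delta,z)$. Let a subgroup $\Delta\subset G$ of rank $j\geq1$ have exterior product $\sigma_0+\sigma_1\wedge e$, where $\sigma_0$ and $\sigma_1$ do not involve $e$. The map $A_\theta^{-1}$ adds to $\sigma_1$, up to sign, the contraction of $\sigma_0$ with $2B(v,\cdot)$. So by (4.1),

$$\sup_\Theta\|I_\delta A_\theta^{-1}\Delta\|\gg\delta^{1-j}\bigl(\|\sigma_1\|+R'\|\sigma_0\|\bigr).$$

For $j\ge2$ this is $\gg\delta^{-j/2}$. For $j=1$ it tends to infinity uniformly in $\Delta$, because $G$ has no vertical vector. Thus Theorem A applies, for large $R$, with $\rho=c\delta^{-1/2}$.

Taking $\delta=1$ and using Mahler's compactness criterion, we see that the laws of the grids $\gamma_\theta^{-1}G$ are tight. Pass to a weak limit. The grids whose lattice has a nonzero vector with $|y|<\delta$ and $|z|<a$ form an open set, of limit measure $\ll((a+1)\delta^{1/2})^\alpha$. Letting $\delta\to0$ shows that almost no limit grid has a vertical vector. By Lemma 4.5, almost every limit grid meets some $O_M$. This proves (4.9), and with it Proposition 4.3. □

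## 5. Proof of Theorems 1 and 2

If $(h,g)$ is exceptional, then $T_n=Q(S_n)$. The walk $S_n$ is genuinely at least three-dimensional, so $S_n\ne0$ eventually. Hence $\{T_n\}$ is not recurrent. If $r=\infty$, recurrence follows from Theorem 3. The case $r=0$ is excluded by (1.5).

There remains the situation of Sect. 4. Fix a large $K$, and take $M$ from Proposition 4.3. For each family with $R\ge M$ put

$$\Phi(x)=w_R\,|\{\theta\in\Theta':x\in\gamma_\theta O_M\}|.$$

This function vanishes unless $|\mathcal P(x)|<\varepsilon$. By Lemma 4.1(a) it is uniformly bounded.

**Lemma 5.1.** *For $1\le u\le4R^2$ and all $x$, we have $E\Phi(x+Z_1(u))\ll1/u$.*

*Proof.* Tile $\mathbb R^d$ by cubes $\mathcal C_j$, $j\in\mathbb Z^d$, of side $\sqrt u$ and with centers $x+EZ_1(u)+j\sqrt u$. Write $Z_1(u)$ as a sum of two independent copies of $Z_1(u/2)$. If $x+Z_1(u)\in\mathcal C_j$, one of the copies deviates from its mean by $\gg|j|\sqrt u$. This has probability $\ll(1+|j|)^{-d-1}$. Applying (4.4) to the other copy gives, for $\theta\in\Theta'$,

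$$P(x+Z_1(u)\in\mathcal C_j\cap\gamma_\theta O_M)\ll(1+|j|)^{-d-1}u^{-d/2}.$$

Integrate over $\theta$, using Lemma 4.1(a) with $\varrho=\sqrt u$, and sum over $j$. □

Put $x(s)=Z_2(s)+EZ_1(s)$, and write $x(s)=(y(s),z(s))$ in Cases I and II. For $R^2\le s<4R^2$ define $\Phi_s=\Phi(Z(s))$, using the family with parameter $R$. In Case II we use the family with $b=[z(s)]$. We put $\Phi_s=0$ if $R<M$, or if $|b|>R^2$ in Case II.

Let $\mathcal G_s$ be generated by the whole of $Z_2$ and by $Z_1$ up to time $s$. Lemma 5.1 gives the first hypothesis of Lemma 2.1. For the second it suffices to show that, for large $R$,

$$\int_{R^2}^{4R^2}E\Phi_s\,ds\gg1. \tag{5.1}$$

We condition on $Z_2$ and apply (4.5) with $x=Z_2(s)\in G$.

In Cases II and III, use Chebyshev's inequality for the coordinates of $Y$, and in Case II the weak law for $z(s)$. If $K$ is large, then with probability at least $1/2$ the family is defined and $|x(s)-\gamma_\theta0|\le KR$ for all $\theta$. Hence $E\Phi_s\gg w_RR^{-d}=R^{-2}$, and (5.1) follows.

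In Case I fix $\theta\in\Theta'$. The Lévy process $z$ has finite mean $\tau>0$, and $2\tau R^2<Q(v(\theta))<3\tau R^2$. By the strong law and the tightness of overshoots, the following holds with probability tending to one, uniformly in $\theta$. The process $z$ first exceeds $Q(v(\theta))$ at a time in $[\frac32R^2,\frac72R^2]$, and it stays within $(2\tau+1)R$ of that level for the next $R$ units of time.

By Kolmogorov's inequality, $\sup_{s\le4R^2}|y(s)|\ll R$ with probability at least $3/4$. So for large $K$, with probability at least $1/2$, we have $|x(s)-\gamma_\theta0|\le KR$ on a time interval of length $R$. The left side of (5.1) is therefore $\gg w_R\cdot R\cdot R^{-d}=1$.

Lemma 2.1 now applies for every $\varepsilon\in(0,1)$. This proves Theorem 2.

For Theorem 1 we may assume $h\ne0$. Then $W$ is nonconstant with mean zero, so (1.5) holds. The pair $(h,0)$ is not exceptional, since $Q(Y_1)=0$ a.s. would give a nontrivial zero of $Q$ in $G$. □

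## 6. Examples

**6.1.** Let $X$ be real with mean zero and finite variance. Theorem 1 with $h(x,y)=xy$ gives

$$\liminf_{n\to\infty}\Bigl|\Bigl(\sum_{i\le n}X_i\Bigr)^2-\sum_{i\le n}X_i^2\Bigr|=0\quad\text{a.s.}$$

**6.2.** Let $\chi_n^2$ be Pearson's statistic for at least two classes of positive probability, under the null hypothesis. Then $n\chi_n^2=\sum_{i,j\le n}h(X_i,X_j)$ for a degenerate kernel $h$. Theorem 2 with $g(x)=\frac12(h(x,x)-c)$ shows that, for each $c>0$,

$$\liminf_{n\to\infty}n\,|\chi_n^2-c|=0\quad\text{a.s.}$$

The Cramér–von Mises statistic $\omega_n^2$ for a continuous distribution has infinite rank. Let $p_\omega$ be its limit density. By Theorem 3(a), the number of $n\le N$ with $n(\omega_n^2-c)\in I$, divided by $\log N$, tends a.s. to $p_\omega(c)|I|$.

**6.3.** Let $S_n$ be simple random walk on $\mathbb Z^r$, $r\ge3$. Let $Q$ be a nondegenerate indefinite form which is not proportional to an integral one. By Theorem 2, $\liminf|Q(S_n)|=0$ a.s. So the walk finds infinitely many solutions of Oppenheim's inequality $|Q|<\varepsilon$. If $Q$ has no diagonal terms, then $Q(S_n)$ is a U-statistic. Thus Theorem 1 already contains Margulis' theorem for these forms. The form $x^2+y^2-3z^2$ on $\mathbb Z^3$ gives an exceptional pair.

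**6.4.** Let $X=(A^1,\dots,A^m)$ have independent coordinates. Take $A^1$ symmetric stable of index $\alpha\in(1,2]$, and the others standard normal. Let $U_n^{(m)}$ be the sum of $A_{i_1}^1\cdots A_{i_m}^m$ over distinct indices up to $n$. This is a completely degenerate U-statistic of order $m$, with kernel in $L^p$ for all $p<\alpha$.

Given the first $m-1$ coordinates, $U_n^{(m)}$ is centered normal. By Cauchy's inequality its standard deviation is at least $(n-m+1)n^{-1/2}|U_n^{(m-1)}|$. By induction, for $0<\beta<1$,

$$E|U_n^{(m)}|^{-\beta}\ll n^{-\beta(1/\alpha+(m-1)/2)}.$$

For $\beta$ near $1$ this is summable if $m=2$ and $\alpha<2$, and also if $m\ge3$ and $\alpha=2$. In both cases $|U_n^{(m)}|\to\infty$ a.s. So in Theorem 1 the moment exponent cannot be lowered and the order cannot be raised.
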